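\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Error Bounds on a Mixed Entropy Inequality for Weak Gaussian Noise\\ in Dimensions 1, 2, 3, 4, 8 and 24}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be Gaussian in $\R^d$ with covariance $\sigma^2I$, and let $Z$ be an independent discrete random variable whose values are at least a unit distance apart. We maximize the deficit in $h(X+Z)\le H(Z)+h(X)$ over both the values of $Z$ and their probabilities. The supremum is found exactly for $d=1$ and every $\sigma$, for $d\in\{2,3,4,8,24\}$ and all sufficiently small $\sigma$, and for $d\in\{2,8,24\}$ and all sufficiently large $\sigma$. In these cases it equals, according to the dimension, the deficit per point of the integers, the hexagonal lattice, the hexagonal close packing, $D_4$, $E_8$ or the Leech lattice. On the line the deficit is at most $2\sqrt{2\pi}\,\sigma e^{-1/8\sigma^2}$, and the constant is best possible. The thresholds on $\sigma$ for $d\ge2$ are not explicit.
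\end{abstract}

\section{Introduction}
A discrete state $Z$ observed through independent Gaussian noise $X$ gives a Gaussian mixture $X+Z$. This describes a constellation at the output of a channel, and also the position of a particle that stores a symbol in one of several potential wells. The entropy of the mixture has no closed form and is often replaced by its upper bound $H(Z)+h(X)$. The resulting error,
\[
\delta(X,Z)=H(Z)+h(X)-h(X+Z),
\]
is the uncertainty about $Z$ that survives the observation. We ask how large it can be when only the minimum distance between the values of $Z$ is known.

Melbourne, Talukdar, Bhaban and Salapaka \cite{MTBS} proved that if $Z$ is integer valued and $X$ has standard deviation $\sigma<1/2$, then
\begin{equation}\label{eq:old}
\delta(X,Z)\le \frac{e^{-1/8\sigma^2}}{\sqrt{2\pi}}\left(\frac1{2\sigma}+7\right).
\end{equation}
Their lower bound is smaller by a factor of order $\sigma^2$. With Madiman \cite{MTBMS} they went on to treat separated values in $\R^d$ and spherically symmetric log-concave noise, bounding the deficit through the tail of $|X|$. For a fixed finite constellation on the line, Alvarado, Br\"annstr\"om, Agrell and Koch \cite{ABAK} found the leading term of the deficit as $\sigma\to0$, and Girish, Shamai and Telatar \cite{GST} give its exponential rate for countable supports. Aishwarya and Li \cite{AL}, extending \cite{AALMZ}, showed that contracting $Z$ cannot increase $h(X+Z)$. On the line this reduces our question to integer valued $Z$. In higher dimensions a separated set need not contract onto distinct points of a prescribed lattice, and to our knowledge the optimal bound was not known for any $d\ge2$ and any $\sigma$.

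\subsection{Contribution}
For $d=1,2,3,4,8,24$, let $\Lambda_d$ be, respectively, $\Z$, the hexagonal lattice, the hexagonal close packing, $D_4$, $E_8$ and the Leech lattice, each containing $0$ and scaled to minimum distance one. With $f$ the density of $X\sim\mathcal N(0,\sigma^2I_d)$, put
\begin{equation}\label{eq:Delta}
\Delta_d(\sigma)=\int_{\R^d} f(y)\ln\left(1+\frac{\sum_{v\in\Lambda_d\setminus\{0\}}f(y-v)}{f(y)}\right)dy .
\end{equation}
We prove that
\begin{equation}\label{eq:main}
\sup_Z\delta(X,Z)=\Delta_d(\sigma),
\end{equation}
where $Z$ ranges over all random variables with values at mutual distance at least one, in three cases:
\begin{itemize}
\item $d=1$ and $\sigma>0$;
\item $d\in\{2,3,4,8,24\}$ and $\sigma\le\sigma_0$;
\item $d\in\{2,8,24\}$ and $\sigma\ge\sigma_1$.
\end{itemize}
Here $\sigma_0,\sigma_1$ are positive absolute constants, which we do not compute. The identity \eqref{eq:main} has no error term. For $d=3$ and $\sigma\le\sigma_0$ we also show that the supremum cannot be approached on lattice packings.

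The first case is the easy one: the integral $\Delta_1$ is already an intermediate bound in \cite{MTBS}, and the contraction principle applies. We add the estimate $\Delta_1(\sigma)\le2\sqrt{2\pi}\,\sigma e^{-1/8\sigma^2}$, which is below \eqref{eq:old} for every $\sigma<1/2$ and closes the gap of order $\sigma^2$ with the best constant. The other two cases are the main results. They rest on known theorems about kissing arrangements and sphere packings, some of them computer assisted, which are stated where they are used. Comparing a configuration with a crystal near each point and charging the error to defects is a strategy from crystallization theory \cite{Theil,FT}. Here the functional is not a sum over pairs, and the points carry arbitrary probabilities, so that a defect may have almost no weight. We deal with this by keeping a Dirichlet form in the Jensen step of \cite{MTBS}.

\subsection{Organization}
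Section II reduces the deficit to a local quantity, and Section III treats the line. Section IV contains the geometric estimates. The upper bounds for weak and strong noise are in Sections V and VI, and Section VII shows that they are sharp. Sections VIII and IX conclude and list what remains open.

\section{Background}
Throughout, $X\sim\mathcal N(0,\sigma^2I_d)$ has density $f$, $f_z=f(\cdot-z)$, and $B(z,r)$ is a closed ball. Positive constants $c,C$ may change from line to line. Unless stated otherwise they, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform in everything but $d$. A \emph{copy} of $\Lambda_d$ is its image under an isometry, and $\tau=2,6,12,24,240,196560$ is the number of unit vectors in $\Lambda_d$. The other nonzero vectors of $\Lambda_d$ have squared length at least $3/2$.

\begin{defn}
A \emph{packing} is a nonempty set $S\subset\R^d$ whose distinct points are at distance at least one. A random variable $Z$, always independent of $X$, is \emph{separated} if it takes values in a packing $S$. With $p_z=\Pr(Z=z)$, which may vanish, its deficit is
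\[
\delta(X,Z)=H(Z\mid X+Z)=\sum_{z}p_z\int f_z\ln\frac{\sum_wp_wf_w}{p_zf_z}.
\]
For $z,w\in S$ we write
\[
\theta_S=\sum_{v\in S}f_v,\qquad \delta_S(z)=\int f_z\ln\frac{\theta_S}{f_z},\qquad \kappa(z,w)=\int\frac{f_zf_w}{\theta_S}.
\]
\end{defn}

The deficit equals $H(Z)+h(X)-h(X+Z)$ when $H(Z)<\infty$. The symmetries of $\Lambda_d$ are transitive on its points, so $\delta_P(z)=\Delta_d$ at every point of every copy $P$. For $d\ne3$, folding \eqref{eq:Delta} onto a fundamental domain gives $\Delta_d=h(X)-h(X\bmod\Lambda_d)$.

\begin{prop}\label{prop:local}
If $Z$ takes values in a packing $S$, then
\[
\delta(X,Z)\le\sum_zp_z\delta_S(z)-\cK,\qquad \cK=\sum_{\{z,w\}\subset S}\kappa(z,w)\left(\sqrt{p_z}-\sqrt{p_w}\right)^2 .
\]
\end{prop}

\begin{proof}
The first sum is finite because $\theta_S$ is bounded. At a fixed point of $\R^d$ let $q_z=f_z/\theta_S$ and $\bar p=\sum q_zp_z$. The integrands of $\sum p_z\delta_S(z)$ and $\delta(X,Z)$ differ by $\theta_S\sum q_zp_z\ln(p_z/\bar p)$. Since $\ln t\ge2(1-t^{-1/2})$,
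\[
\sum_z q_zp_z\ln\frac{p_z}{\bar p}\ge2\bar p-2\sqrt{\bar p}\sum_z q_z\sqrt{p_z}\ge\bar p-\Big(\sum_z q_z\sqrt{p_z}\Big)^2=\sum_{\{z,w\}}q_zq_w\left(\sqrt{p_z}-\sqrt{p_w}\right)^2 .
\]
Multiply by $\theta_S$ and integrate.
\end{proof}

Let $L_w=f_w(X)/f(X)$, so that $\delta_S(0)=\E\ln(1+\sum_{w\in S\setminus\{0\}}L_w)$. Put $J(|w|)=\E\ln(1+L_w)$ and $\eps=\sigma e^{-1/8\sigma^2}$. Completing squares gives
\begin{equation}\label{eq:means}
(ff_w)^{1/2}=e^{-|w|^2/8\sigma^2}f_{w/2},\qquad (ff_vf_w)^{1/3}=e^{-(|v|^2+|w|^2+|v-w|^2)/18\sigma^2}f_{(v+w)/3}.
\end{equation}

\begin{lem}\label{lem:pairs}
If $0\in S'\subset S$, then
\begin{equation}\label{eq:delete}
0\le\delta_S(0)-\delta_{S'}(0)\le\sum_{w\in S\setminus S'}J(|w|),\qquad J(r)\le e^{-r^2/8\sigma^2}.
\end{equation}
As $\sigma\to0$, $J(1)\sim\sqrt{2\pi}\,\eps$ and $\Delta_d=\tau J(1)+O(e^{-1/6\sigma^2})$.
\end{lem}

\begin{proof}
The function $\ln(1+t)$ is increasing, subadditive and at most $\sqrt t$. This gives \eqref{eq:delete} and the upper estimate of $\Delta_d$. For the lower estimate let $v,w$ run over the unit vectors of $\Lambda_d$, and apply \eqref{eq:means} to
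\[
\sum_w\ln(1+L_w)-\max_w\ln(1+L_w)\le\sum_{\{v,w\}}\ln\big(1+\min(L_v,L_w)\big)\le C\sum_{\{v,w\}}(L_vL_w)^{1/3}.
\]
Finally $\ln L_w\sim\mathcal N(-u/2,u)$ with $u=|w|^2/\sigma^2$. Hence $J(1)=\eps(2\pi)^{-1/2}\int_\R\ln(1+e^t)e^{-t/2-\sigma^2t^2/2}dt$, and the integral tends to $\int_0^\infty x^{-3/2}\ln(1+x)\,dx=2\pi$.
\end{proof}

\section{Bounds on the Line}
\begin{lem}\label{lem:line}
For every $\sigma>0$, $\Delta_1(\sigma)\le2\sqrt{2\pi}\,\sigma e^{-1/8\sigma^2}$.
\end{lem}

\begin{proof}
Let $\theta=\theta_\Z$. We have $\Delta_1=h(X)+\int_0^1\theta\ln\theta$ and $\partial_\sigma\theta=\sigma\theta''$, so integration by parts gives $\Delta_1'(\sigma)=\sigma\int_0^1\theta\,(\ln(\theta/f))''$. By Jacobi's triple product,
\[
\frac{\theta(x)}{f(x)}=\prod_{n\ge1}\big(1-e^{-n/\sigma^2}\big)\big(1+e^{(x-n+1/2)/\sigma^2}\big)\big(1+e^{(-x-n+1/2)/\sigma^2}\big).
\]
Differentiating the logarithm twice and unfolding the integral, we get
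\[
\Delta_1'(\sigma)=\frac1{4\sigma^3}\int_\R\frac{\theta(\frac12+y)}{\cosh^2(y/2\sigma^2)}\,dy .
\]
For $|y|\le1/2$, the inequality $\cosh(a+b)\le e^{|b|}\cosh a$ yields
\[
\theta(\tfrac12+y)\le2f(\tfrac12)\sum_{n\ge0}e^{-n(n+1)/2\sigma^2}\cosh\frac{(2n+1)y}{2\sigma^2}\le2f(\tfrac12)\cosh\frac{y}{2\sigma^2}\sum_{n\ge0}e^{-n^2/2\sigma^2}.
\]
By periodicity the final bound holds for all $y$, and the last sum is at most $(1-e^{-1/2\sigma^2})^{-1}\le1+2\sigma^2$. As $\int_\R dt/\cosh t=\pi$, we obtain $\Delta_1'\le\sqrt{\pi/2}\,(\sigma^{-2}+2)e^{-1/8\sigma^2}$. The claimed bound has derivative $\sqrt{\pi/2}\,(\sigma^{-2}+4)e^{-1/8\sigma^2}$, and both functions tend to $0$ with $\sigma$.
\end{proof}

\begin{thm}\label{thm:line}
If $d=1$, $\sigma>0$ and $Z$ is separated, then $\delta(X,Z)\le\Delta_1(\sigma)\le2\sqrt{2\pi}\,\sigma e^{-1/8\sigma^2}$.
\end{thm}

\begin{proof}
For integer valued $Z$, use Proposition \ref{prop:local} with $S=\Z$ and Lemma \ref{lem:line}. If $Z$ has values $z_1<\dots<z_n$, move each $z_i$ to $i$ at constant speed. No distance increases, and integration by parts gives the following instance of the contraction principle of \cite{AALMZ,AL}:
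\[
\frac{d}{dt}h(X+Z)=\frac1{\sigma^2}\sum_{i<j}(z_i-z_j)(\dot z_i-\dot z_j)\int\frac{p_if_{z_i}\,p_jf_{z_j}}{\sum_lp_lf_{z_l}}\le0 .
\]
So the deficit does not decrease. For infinite support, condition $Z$ on increasing finite sets and use Fatou's lemma.
\end{proof}

\section{Rigidity of Packings}
From now on $d\in\{2,3,4,8,24\}$. Two points \emph{touch} if they are at distance one. A packing is \emph{full} if each point touches $\tau$ others, and the \emph{star} of a point then consists of it and these $\tau$ points. We use the following known results.

\begin{itemize}
\item[(a)] A point of a packing touches at most $\tau$ others \cite{CS,Musin}. If $d\ne3$ and it touches $\tau$ others, then together they are congruent to a star of $\Lambda_d$. This is elementary for $d=2$. It is due to de Laat, Leijenhorst and de Muinck Keizer \cite{LLM} for $d=4$, and to Bannai and Sloane \cite{BS} for $d=8,24$.
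\item[(b)] Every full packing in $\R^3$ is a \emph{Barlow packing}: a stack of hexagonal layers at spacing $\sqrt{2/3}$, each lying over centers of triangles of the previous one (Hales \cite{Hales}). It is a copy of $\Lambda_3$ when each layer $j+1$ lies directly above layer $j-1$.
\item[(c)] The lattices $\Lambda_d$ are generated by their unit vectors. They and the Barlow packings have covering radius at most $1/\sqrt2$. The only even unimodular lattice in $\R^8$ is $\sqrt2\Lambda_8$, and the only one in $\R^{24}$ without vectors of squared length $2$ is $2\Lambda_{24}$ \cite{CS}.
\item[(d)] A unit vector $u\in\Lambda_{24}$ and the unit vectors of $\Lambda_{24}$ touching it generate a sublattice of index two \cite{CK}.
\end{itemize}

A copy of $\Lambda_d$ is determined by any one of its stars. For $d=4,8,24$, two orthogonal unit vectors $u,v\in\Lambda_d$ are opposite vertices of a regular octahedron with unit edges whose vertices are unit vectors of $\Lambda_d$. Indeed, the automorphisms are transitive on vectors of length $\sqrt2$ \cite{CS}, so in the usual coordinates we may take $u+v$ along $\mathbf e_1$, and the octahedron consists of the multiples of $\mathbf e_1\pm\mathbf e_j$ for three values of $j$.

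A finite set is \emph{rigid} if every vector field $\mu$ on it satisfying
\begin{equation}\label{eq:flex}
\langle\mu(v)-\mu(w),v-w\rangle=0
\end{equation}
for all touching pairs is the restriction of an infinitesimal isometry. The use of hexagons and octahedra below follows arguments for spherical codes in \cite{CJKT,BG}.

\begin{lem}\label{lem:full}
If $d\ne3$, every full packing is a copy of $\Lambda_d$. In all five dimensions, every finite subset of a full packing lies in a finite rigid subset.
\end{lem}

\begin{proof}
Let $d\ne3$, and let $0$ and $u$ be touching points of a full packing. By (a) their stars determine copies $\Gamma,\Gamma'$ of $\Lambda_d$, both lattices through $0$. The lattice $\Gamma'$ contains the group $\Gamma_0$ generated by $u$ and the unit vectors of $\Gamma$ touching $u$. If $d\le8$, a unit vector $v\in\Gamma$ has $\langle u,v\rangle\in\{0,\pm\frac12,\pm1\}$. When the product is $0$, write $v=a-(a-v)$ with $a$ a third vertex of the octahedron; both $a$ and $a-v$ touch $u$. So $\Gamma_0=\Gamma$, and $\Gamma'=\Gamma$.

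If $d=24$, then $\Gamma_0=\{v\in\Gamma:\langle u,v\rangle\in\frac12\Z\}$ by (d). Inner products in $\Gamma'$ lie in $\frac14\Z$ and $2\Gamma$ is unimodular, so $\Gamma_0\subset\Gamma'\subset\Gamma+\frac12\Z u$. The last lattice contains $\Gamma_0$ with index four. Hence $\Gamma'$ is one of three lattices: $\Gamma$, $\Gamma_0+\frac12\Z u$, or the mirror image of $\Gamma$ in $u^\perp$. The second contains $u/2$, which is too short. In the third case take a unit vector $v\in\Gamma$ with $\langle u,v\rangle=1/4$. Its mirror image is $v-u/2$, so the packing contains both $v$ and $v+u/2$, which is impossible. Thus $\Gamma'=\Gamma$ again. By (c) the packing contains $\Gamma$ and has no room for another point.

A regular hexagon with its center and a regular octahedron are rigid within their affine hulls. On the star of $0$ in the lattice $\Lambda_d$, equation \eqref{eq:flex} therefore extends to all pairs with $\langle v,w\rangle\in\{0,\pm\frac12,-1\}$. For $d\le8$ these are all pairs, so the star is rigid. For $d=24$ use the usual coordinates, in which the minimal vectors have shapes $(\pm4^2,0^{22})$, $(\pm2^8,0^{16})$ and $(\mp3,\pm1^{23})$. Subtracting an infinitesimal isometry, we may assume that $\mu$ vanishes at $0$ and on the first shape. For any other $v$, $\mu(v)$ is then orthogonal to $v$ and to every $w$ of the first shape at angle $60^\circ$, $90^\circ$ or $120^\circ$ to $v$. For $v$ of the second shape these $w$ include all those supported inside, or outside, the support of $v$, and they span $\R^{24}$. For the third shape we may take $v=(-3,1^{23})$; the $w$ include all $4(\mathbf e_i-\mathbf e_j)$, which with $v$ span $\R^{24}$. So $\mu=0$.

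The union of two rigid sets sharing $d$ affinely independent points is rigid. For $d\ne3$ we can thus glue stars of touching points, since $\Gamma_0$ has full rank. For $d=3$ we glue the regular tetrahedra and octahedra of the Barlow packing, which tile space face to face.
\end{proof}

Every sequence of packings containing $0$ has a subsequence converging locally to a packing. By (a) we can therefore fix $\alpha\in(0,1/20)$ such that no point of a packing has more than $\tau$ others within distance $1+\alpha$.

\begin{defn}
For $z,w$ in a packing $S$, write $z\sim w$ if $0<|z-w|<1+\alpha$. The \emph{defect} of $z$ is
\[
\eta(z)=\alpha\big(\tau-\#\{w:w\sim z\}\big)+\sum_{w\sim z}(|w-z|-1).
\]
If $d=3$, let $\chi(z)=1$ when for every $w\sim z$ there is $w'\sim z$ with $|w+w'-2z|<1/4$, and $\chi(z)=0$ otherwise. If $d\ne3$, let $\chi=0$. For $u:S\to[0,\infty)$, let $M_nu(z)$ be the maximum of $u$ within $n$ steps of $z$ in the graph $\sim$, and put
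\[
Tu=\sum_{n\ge1}n^{-d-3}M_nu,\qquad \bar u=\sum_zp_zu(z),\qquad \cE=\sum_{\{z,w\}:\,z\sim w}\left(\sqrt{p_z}-\sqrt{p_w}\right)^2 .
\]
Two sets are \emph{$s$-close on $B$} if each point of either set that lies in $B$ is within $s$ of the other set.
\end{defn}

The defect is bounded, nonnegative and continuous under local convergence, and it vanishes exactly when $z$ touches $\tau$ points. In a Barlow packing, $\chi=0$ on layer $j$ exactly when layer $j+1$ is directly above layer $j-1$; in that case $|w+w'-2z|\ge1/\sqrt3$ for every $w\sim z$ outside the layer of $z$. Put $s_*=\alpha/10$. If $S$ is $s_*$-close to a full packing on a ball, nearby points of the two sets are matched one to one, and the matching preserves $\sim$ and $\chi$ at distance more than $2$ from the boundary.

\begin{lem}\label{lem:chart}
There are constants $m,C$ such that for every packing $S$ and $z\in S$, some full packing containing $z$ is $CM_m\eta(z)$-close to $S$ on $B(z,20)$.
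\end{lem}

\begin{proof}
Suppose $m=C=j$ fails for $S_j$ at $z=0$, and let $t_j=M_j\eta(0)$ in $S_j$. Any two sets containing $0$ are $20$-close on $B(0,20)$, so $t_j<20/j$. Pass to a local limit $P$. The points of $P$ joined to $0$ by chains of touching points have defect zero, so they form a full packing. Its covering radius is less than one, so it is all of $P$.

Take a finite rigid $F$ with $P\cap B(0,21)\subset F\subset P$, and for $v\in F$ take $v_j\in S_j$ tending to $v$. For touching $v,w\in F$ and large $j$ we have $0\le|v_j-w_j|-1\le t_j$. Rigidity says that these lengths, as a function of the configuration modulo isometries, form an immersion at $F$. Hence there are orthogonal maps $U_j$ with $|v_j-U_jv|\le C_Ft_j$ on $F$. For large $j$ the packing $U_jP$ contradicts the choice of $S_j$.
\end{proof}

\begin{prop}\label{prop:rigid}
There is an integer $A$ with the following property. For every packing $S$ and $z\in S$ there is a full packing $P\ni z$ which, for every integer $n\ge1$, is $s_n$-close to $S$ on $B(z,n)$, where
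\[
s_n=An^3\big(M_{An}\eta(z)+\mathbf 1_{\{n>10\}}M_{An}\chi(z)\big).
\]
If $d\ne3$ or $s_{11}<1$, then $P$ is a copy of $\Lambda_d$.
\end{prop}

\begin{proof}
For $w\in S$ let $P_w$ be given by Lemma \ref{lem:chart}. If $d=3$, its error is at most $s_*$, and $M_{12}\chi(w)=0$, then $\chi=0$ on the layers of $P_w$ within $12$ steps of $w$. In that case $P_w$ agrees on $B(w,11)$ with a copy of $\Lambda_3$, and we replace it by that copy. Put $P=P_z$. For large $A$ this proves the last assertion and the cases $n\le10$.

Let $n>10$. The claim is trivial if $s_n\ge n$, so assume $M_{An}\chi(z)=0$ and $M_{An}\eta(z)<1/(An^2)$. Then $P$ is a copy of $\Lambda_d$, and every $v\in P\cap B(z,n+1)$ ends a chain $z=v_0,\dots,v_l=v$ of touching points of $P$ with $l\le C_0n$. If $A$ is large, then for each $w$ within $C_0n$ steps of $z$, $P_w$ is a copy of $\Lambda_d$ that is $s$-close to $S$ on $B(w,10)$, with $s=CM_{An}\eta(z)$.

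Let $w\sim w'$ be two such points. The star of $w'$ in $P_{w'}$ is matched within $2s$ to the nearby star of $P_w$. Distances in a star take finitely many values, so for small $s$ the matching is an isometry. As a star determines its copy, we obtain an isometry $U$ with $UP_w=P_{w'}$ and $|Ux-x|\le Cs(1+|x-w|)$ for all $x$, which sends the partner of $w'$ in $P_w$ to $w'$.

We now build a path $z=w_0\sim\dots\sim w_l$ in $S$ with $w_i=U_i\cdots U_1v_i$ and $P_{w_i}=U_i\cdots U_1P$. Given $w_i$, let $w_{i+1}$ be the partner in $S$ of $U_i\cdots U_1v_{i+1}$, and let $U_{i+1}$ be the isometry just described for $w_i\sim w_{i+1}$. Telescoping gives
\[
|w_l-v|\le\sum_{i\le l}|U_iv-v|\le Cn^2s\le\min(s_n,1/4)
\]
for large $A$. Conversely, a point of $S\cap B(z,n)$ is within $1/\sqrt2$ of some such $v$. It is then at distance less than one from $w_l$, and so equals $w_l$.
\end{proof}

The next lemma lets a defect of small probability pay for errors at points of large probability.

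\begin{lem}\label{lem:sum}
For $u=\eta$ and $u=\chi$, $\ \sum_zp_zTu(z)\le C(\bar u+\cE)$.
\end{lem}

\begin{proof}
Join $z$ by a simple path of at most $n$ edges to a point $w$ with $u(w)=M_nu(z)$. Since $u$ is bounded, the Cauchy--Schwarz inequality gives
\[
p_zM_nu(z)\le2p_wu(w)+Cn\sum_{\{x,y\}\text{ on the path}}\left(\sqrt{p_x}-\sqrt{p_y}\right)^2 .
\]
A given point or edge is used by at most $Cn^d$ starting points $z$. So $\sum p_zM_nu(z)\le Cn^{d+1}(\bar u+\cE)$, and we sum against $n^{-d-3}$.
\end{proof}

\section{Bounds in the Weak Noise Case}
In this section $\sigma$ is small and $\beta=e^{-(1+\alpha)^2/8\sigma^2}$. Thus $e^{-1/7\sigma^2}\le\beta=o(\sigma^d\eps)$. We first record the cost of a defect.

\begin{lem}\label{lem:cost}
For every packing $S$, every $z\in S$ and every distribution $p$ on $S$,
\[
\sum_{w\sim z}J(|w-z|)\le\tau J(1)-c\eps\eta(z),\qquad \eps\bar\eta+\cK\ge c\sigma^d\eps(\bar\eta+\cE).
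\]
\end{lem}

\begin{proof}
With $\ell(t)=\ln(1+e^t)$ and $u=|w|^2/\sigma^2$, the derivative of $J$ in $u$ is $\frac12\E(\ell''-\ell')(\ln L_w)=-\frac12\E\,\ell'(\ln L_w)^2$. This is at most $-\frac18\Pr(L_w\ge1)$, and the probability is at least $c\eps$ for $|w|\le1+\sigma^2$. So $J$ decreases, and $J(1)-J(r)\ge c\eps\min(1,(r-1)/\sigma^2)\ge c\eps(r-1)$ on $[1,2]$. Together with $J(1)\ge c\eps$ this proves the first inequality.

Let $z\sim w$. If $|z-w|>1+\sigma^2$, then $\sigma^2(\sqrt{p_z}-\sqrt{p_w})^2\le p_z\eta(z)+p_w\eta(w)$. Otherwise consider the ball of radius $\sigma^2$ about $(z+w)/2$. On it $f_z$ and $f_w$ are of order $\sigma^{-d}e^{-1/8\sigma^2}$. By the parallelogram law all other points of $S$ are at distance at least $0.8$ from its center, so $\theta_S\le Cf_z$ there. Hence $\kappa(z,w)\ge c\sigma^{d-1}\eps$. Summing over edges proves the second inequality.
\end{proof}

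In dimension three the defect does not distinguish the Barlow packings, so a finer comparison is needed. Put
\[
\tilde\chi(z)=\chi(z)+\frac13\sum_{w\sim z}\big(\chi(w)-\chi(z)\big).
\]

\begin{lem}\label{lem:barlow}
There is $\gamma=\gamma(\sigma)>0$, of order $\sigma^2e^{-1/2\sigma^2}$, such that $\delta_P(z)=\Delta_3-\gamma\tilde\chi(z)+o(\gamma)$ uniformly over Barlow packings $P$ and $z\in P$.
\end{lem}

\begin{proof}
Let $z$ lie in layer $0$, let $\chi_j$ be the value of $\chi$ on layer $j$, and let $\theta_j$ be the sum of the $f_v$ over that layer. Then $\tilde\chi(z)=\chi_1+\chi_{-1}-\chi_0$.

Let $u_1,u_2,u_3$ be a horizontal unit triangle centered at $0$, and let $a,b=(0,0,\pm\sqrt{2/3})$. Define
\[
\gamma=\int\frac{f_af_b}{f_{u_1}+f_{u_2}+f_{u_3}}=e^{-1/2\sigma^2}\int\frac{f(y)\,dy}{\sum_ie^{\langle y,u_i\rangle/\sigma^2}} .
\]
As $\max_i\langle y,u_i\rangle$ is comparable to the length of the horizontal part of $y$, the last integral has order $\sigma^2$. The \emph{central ball} $B(0,1/20)$ contributes $(1-o(1))\gamma$. On that ball the other points of a Barlow packing containing these five add only $o(\sum f_{u_i})$ to $\theta_P$.

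Now let $a,b$ be any points of layers $j+1$ and $j-1$. Their midpoint $x$ is a convex combination $\sum\lambda_iu_i$ of the vertices of a unit triangle of layer $j$, and $\sum\lambda_i|u_i-x|^2\le1/3$. Therefore $\theta_j\ge\prod f_{u_i}^{\lambda_i}\ge e^{-1/6\sigma^2}f_x$, and
\[
\int\frac{f_af_b}{\theta_j}\le\exp\left(\frac1{6\sigma^2}-\frac{|a-b|^2}{4\sigma^2}\right).
\]
Unless $a$ is directly above $b$, we have $|a-b|^2\ge3$. For fixed $a$ these terms sum to $O(e^{-7/12\sigma^2})=o(\gamma)$. Thus
\begin{equation}\label{eq:layers}
\int\frac{f_a\theta_{j-1}}{\theta_j}\le(1-\chi_j)\gamma+o(\gamma)\qquad\text{for $a$ in layer $j+1$},
\end{equation}
and the same holds with $j+1$ and $j-1$ exchanged.

By \eqref{eq:delete}, the layers $|j|\ge3$ contribute $O(e^{-3/4\sigma^2})$ to $\delta_P(z)$. With $\vartheta=\theta_{-1}+\theta_0+\theta_1$ we therefore have $\delta_P(z)=I_0+I_1-I_2+o(\gamma)$, where
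\[
I_0=\int f_z\ln\frac{(\theta_0+\theta_1)(\theta_0+\theta_{-1})}{\theta_0f_z},\quad
I_1=\int f_z\ln\Big(1+\frac{\theta_2+\theta_{-2}}{\vartheta}\Big),\quad
I_2=\int f_z\ln\Big(1+\frac{\theta_1\theta_{-1}}{\theta_0\vartheta}\Big).
\]
All pairs of adjacent layers with a marked point are congruent, so $I_0$ does not depend on $P$. By horizontal periodicity we may replace $f_z$ in $I_2$ by $f_a\theta_0/\theta_1$, with $a$ in layer $1$. Then $\ln(1+t)\le t$ and \eqref{eq:layers} give the upper bounds in
\[
I_1=(2-\chi_1-\chi_{-1})\gamma+o(\gamma),\qquad I_2=(1-\chi_0)\gamma+o(\gamma).
\]
For the lower bounds, integrate only over the central balls of the vertical pairs involved. There $t=o(1)$ and $\vartheta=(1+o(1))\sum f_{u_i}$. Hence $\delta_P(z)=I_0+\gamma-\gamma\tilde\chi(z)+o(\gamma)$, and we subtract the same formula for $\Lambda_3$.
\end{proof}

In the next estimate every error is proportional to a nearby defect, which is what makes an exact result possible. Terms containing $\chi$ or $\gamma$ are absent when $d\ne3$.

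\begin{lem}\label{lem:weak}
Uniformly over packings $S$ and $z\in S$,
\[
\delta_S(z)\le\Delta_d-c\eps\eta(z)+C\beta\,T\eta(z)-\gamma\tilde\chi(z)+o(\gamma)\,T\chi(z).
\]
\end{lem}

\begin{proof}
Let $z=0$, $t=T\eta(0)$ and $t'=T\chi(0)$, and take $P$ from Proposition \ref{prop:rigid}. Since $M_nu\le n^{d+3}Tu$,
\[
s_n\le r_n:=A^{d+4}n^{d+6}\big(t+\mathbf 1_{\{n>10\}}t'\big).
\]
If $t=t'=0$, then $S=P$ is a copy of $\Lambda_d$ and there is nothing to prove. If $r_{10}>s_*$, then $t\ge c$. Lemmas \ref{lem:pairs} and \ref{lem:cost} give $\delta_S(0)\le\sum_{w\sim0}J(|w|)+C\beta\le\Delta_d-c\eps\eta(0)+C\beta$, which suffices because $\gamma|\tilde\chi|\le C\beta$.

Otherwise let $n\ge10$ be the largest integer with $r_n\le s_*$. Let $P'=P\cap B(0,n)$, and let $S'\subset S$ be the set of partners of its points. Then $S\setminus S'$ lies outside $B(0,n-1)$. By \eqref{eq:delete} and $r_{n+1}>s_*$,
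\[
\delta_S(0)-\delta_{S'}(0)\le Ce^{-(n-1)^2/9\sigma^2}\le Ce^{-1/\sigma^2}(t+t').
\]
Move each $v\in P'$ along a segment to its partner, and write $w=w(v)$ for its current position. The origin is fixed and all distances stay above $0.99$. We bound the change in
\[
R=\E\ln\Big(1+\sum_{v\ne0}L_{w(v)}\Big)-\sum_{|v|=1}J(|w(v)|),
\]
using $\nabla_wL_w=\sigma^{-2}(X-w)L_w$. If $|v|>1$, then $|v|^2\ge3/2$, and \eqref{eq:means} gives
\[
|\nabla_wR|\le\sigma^{-2}\E\big[|X-w|L_w^{1/2}\big]\le Ce^{-|v|^2/9\sigma^2}.
\]
If $|v|=1$, let $x$ run over the current positions other than $0$ and $w$. Then
\[
0\le\frac{L_w}{1+L_w}-\frac{L_w}{1+L_w+\sum_xL_x}\le\sum_x\min(1,L_w)\min(1,L_x)\le\sum_x(L_wL_x)^{1/3},
\]
so \eqref{eq:means} gives $|\nabla_wR|\le Ce^{-1/7\sigma^2}$. The displacement of $v$ is at most $Ct$ if $|v|\le10$, and at most $C|v|^{d+6}(t+t')$ otherwise. So $R$ changes by at most $C\beta t+Ce^{-1/\sigma^2}t'$. With $\delta_{P'}(0)\le\delta_P(0)$ and Lemma \ref{lem:cost} we arrive at
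\[
\delta_S(0)\le\delta_P(0)-c\eps\eta(0)+C\beta t+Ce^{-1/\sigma^2}t'.
\]
The value of $\tilde\chi(0)$ is the same in $S$ and in $P$. If $P$ is a copy of $\Lambda_d$, it is zero and $\delta_P(0)=\Delta_d$. If not, then $d=3$ and $s_{11}\ge1$, so $t+t'\ge c$. The error in Lemma \ref{lem:barlow} is then $o(\gamma)(t+t')$, and the claim follows.
\end{proof}

\begin{thm}\label{thm:weak}
There is $\sigma_0>0$ such that if $d\in\{2,3,4,8,24\}$, $\sigma\le\sigma_0$ and $Z$ is separated, then
\[
\delta(X,Z)\le\Delta_d(\sigma).
\]
More precisely, for any packing $S$ containing the values of $Z$,
\begin{equation}\label{eq:stable}
\delta(X,Z)\le\Delta_d(\sigma)-c\sigma^d\eps(\bar\eta+\cE)-\tfrac14\gamma\bar\chi .
\end{equation}
\end{thm}

\begin{proof}
We have $p_w-p_z\ge2\sqrt{p_z}(\sqrt{p_w}-\sqrt{p_z})\ge-p_z/8-8(\sqrt{p_w}-\sqrt{p_z})^2$. For $d=3$ each point has at most $12$ neighbors, so
\[
\sum_zp_z\tilde\chi(z)=\bar\chi+\frac13\sum_z\chi(z)\sum_{w\sim z}(p_w-p_z)\ge\frac12\bar\chi-C\cE .
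\]
Insert Lemma \ref{lem:weak} into Proposition \ref{prop:local}. By Lemma \ref{lem:sum} and $\gamma\le\beta$,
\[
\delta(X,Z)\le\Delta_d-c\eps\bar\eta-\cK+C\beta(\bar\eta+\cE)-\big(\tfrac12-o(1)\big)\gamma\bar\chi .
\]
Now \eqref{eq:stable} follows from Lemma \ref{lem:cost}, since $\beta=o(\sigma^d\eps)$.
\end{proof}

\section{Bounds in the Strong Noise Case}
Let $d\in\{2,8,24\}$, and let $\rho$ be the number of points of $\Lambda_d$ per unit volume. By adding points of probability zero we may assume that $S$ is \emph{saturated}, meaning that every point of $\R^d$ is within distance one of $S$. We write $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\langle x,\xi\rangle}dx$ and $\|\psi\|_N=\sup_x(1+|x|)^N(|\psi(x)|+|\nabla\psi(x)|)$.

Suppose $0\in S$, and let $P$ be the copy of $\Lambda_d$ given by Proposition \ref{prop:rigid} at $0$. Pair points of $S$ and $P$ at distance less than $1/2$. Each of the $O(n^d)$ points with $n-1\le|x|<n$ is paired within distance $s_n$, unless $s_n\ge1/2$. Summing over $n$ gives, for each $q\ge2$,
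\begin{equation}\label{eq:linear}
\Big|\sum_S\psi-\sum_P\psi\Big|\le C_q\|\psi\|_{q+d+3}\sum_{n\ge1}n^{-q}M_n\eta(0).
\end{equation}

Let $\lambda=\sqrt2$ for $d=8$ and $\lambda=2$ for $d=24$, so that $\rho=\lambda^d$. Viazovska \cite[Sections 4 and 5]{Via} and Cohn, Kumar, Miller, Radchenko and Viazovska \cite[Section 4]{CKMRV} constructed a real radial Schwartz function $g_0$ with $g_0(0)=\hat g_0(0)=1$ and the following properties.
\begin{itemize}
\item[(e)] For $r\ge\lambda$, $g_0(r)\le0$, with equality exactly when $r^2\in2\Z$. Also $g_0'(\lambda)<0$.
\item[(f)] For $r<\lambda$, $\hat g_0(r)>0$. For $r^2>\lambda^2-2$, $\hat g_0(r)=\sin^2(\pi r^2/2)F(r^2)$, where $F(u)=\int_0^\infty b(t)e^{-\pi ut}dt$ and $b\ge0$.
\end{itemize}
We need a weighted form of the sphere packing bound that has no boundary error.

\begin{lem}\label{lem:sieve}
There is a real radial Schwartz function $k$ with $\int k=1$ and $\sum_{v\in P}k(x-v)=\rho$ for every $x$ and every copy $P$ of $\Lambda_d$, such that the following holds. Let $\phi$ be positive, integrable and $C^1$, with
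\begin{equation}\label{eq:slow}
|\nabla\phi(y)|+|\phi(x)-\phi(y)|\le\zeta\,\phi(y)(1+|x-y|)^Q\qquad\text{for all }x,y.
\end{equation}
If $\zeta$ is small enough in terms of $Q$, then every saturated packing $S$ satisfies
\[
\sum_Sk*\phi\le\rho\int\phi-c_Q\sum_S\phi\,\eta .
\]
\end{lem}

\begin{proof}
Constants may depend on $Q$. By \eqref{eq:slow}, $\sum_S\phi<\infty$, so the sums and integrals below converge absolutely.

\emph{Dimensions $8$ and $24$.} The function $F$ is positive and decreasing, and $F(u)=\hat g_0(\sqrt u)$ at large odd integers, so it decays faster than any power. The ratio $|F^{(j)}(u)|/F(u)$ is a moment of the probability density proportional to $b(t)e^{-\pi ut}$, and so decreases in $u$. Hence every derivative of $\sqrt F$ is $O(\sqrt F)$ at infinity. It follows that $\sqrt{\hat g_0}$ on $r<\lambda$, continued as $\pm\sin(\pi r^2/2)\sqrt{F(r^2)}$, is a Schwartz function $\hat k_0$. Put $k(x)=\rho k_0(\lambda x)$ and $g(x)=\rho g_0(\lambda x)$. Then $k*k=g$, $\int k=1$ and $g(0)=\rho$. Since $\hat k$ vanishes at the nonzero points of the dual lattice, Poisson summation gives $\sum_Pk(x-v)=\rho$. Define
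\[
W(x)=\sum_{z\in S}k(x-z)-\rho,\qquad a(z)=-(k*W)(z)=-\sum_{w\in S\setminus\{z\}}g(z-w)\ge0\quad(z\in S).
\]
By \eqref{eq:slow}, $\sum_z\phi(z)k(x-z)=\phi(x)(\rho+W(x)+O(\zeta))$. Multiplying by $W(x)$ and integrating gives
\begin{equation}\label{eq:square}
\rho\Big(\sum_Sk*\phi-\rho\int\phi\Big)=\rho\int\phi W=-\sum_S\phi\,a-\int\phi W^2+O(\zeta)\int\phi|W| .
\end{equation}
Apply \eqref{eq:linear} to $k(x-\cdot)$, centered at a point of $S$ within distance one of $x$. For $q=Q+d+2$ we obtain
\begin{equation}\label{eq:W}
|W(x)|\le C\sum_{w\in S}\frac{\eta(w)}{(1+|x-w|)^{q-1}},\qquad\text{and hence}\qquad\int\phi|W|\le C\sum_S\phi\,\eta .
\end{equation}
We claim that there is a constant $R$ such that, for every packing and each of its points,
\begin{equation}\label{eq:coercive}
\eta(z)\le R\Big(\sum_{w\in S\cap B(z,R)}a(w)+\int_{B(z,R)}W^2\Big).
\end{equation}
If $\eta(z)<\alpha$, then $z$ has $\tau$ neighbors. By (e), $-g(r)\ge c(r-1)$ on $[1,1+\alpha]$, so $a(z)\ge c\eta(z)$. If \eqref{eq:coercive} failed for every $R$, a local limit would therefore be a packing $S\ni0$ with $\eta(0)\ge\alpha$, $a\equiv0$ and $W\equiv0$. We exclude this by the uniqueness argument of Cohn and Elkies \cite{CE}. Integrating $W$ over large balls shows that $\lambda S$ has density one. By (e) its squared distances are even integers, so it generates an even integral lattice $\Gamma$, which must be unimodular. If $\Gamma$ had a nonzero vector shorter than $\lambda$, it would contain two disjoint translates of $\lambda S$, which their density forbids. So $\Gamma/\lambda$ is a copy of $\Lambda_d$ by (c). A point $x$ of it outside $S$ would give $0=(k*W)(x)=\sum_Sg(x-z)-\rho<0$. Thus $S=\Gamma/\lambda$ and $\eta(0)=0$, a contradiction.

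By \eqref{eq:coercive} and \eqref{eq:slow}, $\sum_S\phi\,\eta\le C(\sum_S\phi\,a+\int\phi W^2)$. With \eqref{eq:square} and \eqref{eq:W} this proves the lemma for small $\zeta$.

\emph{Dimension $2$.} Take $\hat k$ smooth, real, radial and supported in the unit disc, with $\hat k(0)=1$. The dual lattice has minimum distance $2/\sqrt3$, so again $\sum_Pk(x-v)=\rho$. Let $z+V_z$ be the Voronoi cell of $z\in S$; by saturation $V_z\subset B(0,1)$. It is classical that $|V_z|\ge\sqrt3/2=1/\rho$, with equality only for a regular hexagon of inradius $1/2$ \cite{Fejes}. We claim that
\begin{equation}\label{eq:cell}
\rho|V_z|-1\ge c\eta(z).
\end{equation}
By compactness it suffices to treat small $\eta(z)$. Then $V_z$ is a nearly regular hexagon, with sides at distances $|w-z|/2$ for $w\sim z$. Moving the sides inward to distance $1/2$ removes area at least $\eta(z)/4$, since they remain longer than $1/2$. What is left is a hexagon circumscribed about a disc of radius $1/2$, of area at least $\sqrt3/2$. This proves \eqref{eq:cell}.

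Let $\Phi=k*\phi=(1+O(\zeta))\phi$. Writing $\Phi(z+u)-\Phi(z)$ as an integral of $\nabla\Phi$ over a segment, we find
\[
\sum_S\Phi-\rho\int\phi=-\sum_{z\in S}(\rho|V_z|-1)\Phi(z)-\rho\int\langle\nabla\phi,W\rangle,\qquad W(x)=\sum_{z\in S}\int_{V_z}\int_0^1u\,k(z+tu-x)\,dt\,du .
\]
For a copy of $\Lambda_2$ all cells are the same centered hexagon $V$, and $W=\rho\int_Vu\,du=0$. When $s_{n+3}\le s_*$, the centered cells of paired points in $B(0,n)$ differ by a set of area $O(s_{n+3})$. The proof of \eqref{eq:linear} thus applies to the sum defining $W$, and \eqref{eq:W} holds for this $W$ too. Since $|\nabla\phi|\le\zeta\phi$, the lemma follows from \eqref{eq:cell}.
\end{proof}

\begin{lem}\label{lem:test}
Let $N=2d+6$ and $G=f*f$. For large $\sigma$ there is a positive integrable $\phi$ satisfying \eqref{eq:slow} with $Q=3N+4$ and $\zeta=C\sigma^{-1/4}$, such that $\phi(0)\ge c\sigma^{-d}$ and $\|k*\phi-G\|_N\le C\sigma^{-d-1}$.
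\end{lem}

\begin{proof}
Let $\Pi$ be the Taylor polynomial of degree $N$ of $1/\hat k$ at $0$. Put $\phi=\phi_0+\omega$, where
\[
\hat\phi_0=\Pi\hat G,\qquad\omega(x)=\sigma^{-d-1}(\sigma^2+|x|^2)^{-N/2}.
\]
The function $\hat k\Pi-1$ vanishes to order $N+1$ at $0$, and $\hat G=e^{-4\pi^2\sigma^2|\xi|^2}$. So the derivatives of order at most $N$ of $(\hat k\Pi-1)\hat G$, and of its products with the $\xi_i$, have $L^1$ norm $O(\sigma^{-d-1})$. This gives $\|k*\phi_0-G\|_N\le C\sigma^{-d-1}$. Also $\|k*\omega\|_N\le C\|\omega\|_N\le C\sigma^{-d-1}$.

We have $\phi_0(x)=G(x)(1+\sigma^{-1}\Pi_\sigma(x/\sigma))$ for polynomials $\Pi_\sigma$ with bounded degrees and coefficients. For $|x|\le\sigma\ln\sigma$ it follows that $\phi_0\ge G/2$ and $|\nabla\phi_0|\le\sigma^{-3/4}G$. For $|x|\ge\sigma\ln\sigma$, Gaussian decay gives $|\phi_0|+|\nabla\phi_0|\le\omega/\sigma$. As $|\nabla\omega|\le N\omega/\sigma$, we conclude that $\phi(0)\ge c\sigma^{-d}$ and that, everywhere,
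\[
|\nabla\phi|\le C\sigma^{-3/4}\phi,\qquad\omega/2\le\phi\le C\sigma^{N+1}\omega .
\]
The first bound gives \eqref{eq:slow} for $|x-y|\le\sqrt\sigma$. For $|x-y|>\sqrt\sigma$, the second gives $1+\phi(x)/\phi(y)\le C\sigma^{N+1}(1+|x-y|)^N\le C\sigma^{-1}(1+|x-y|)^Q$.
\end{proof}

\begin{thm}\label{thm:strong}
There is $\sigma_1<\infty$ such that if $d\in\{2,8,24\}$, $\sigma\ge\sigma_1$ and $Z$ is separated, then
\[
\delta(X,Z)\le\Delta_d(\sigma).
\]
\end{thm}

\begin{proof}
Let $S$ be a saturated packing containing the values of $Z$. Take a point of $S$ as the origin, and let $P$ be as in \eqref{eq:linear}. Since $\ln t\le t-1$,
\[
\delta_S(0)-\Delta_d=\int f\ln\frac{\theta_S}{\theta_P}\le\sum_S\psi-\sum_P\psi,\qquad\psi=f*\frac f{\theta_P}.
\]
Poisson summation gives $\theta_P=\rho+O(e^{-c\sigma^2})$ uniformly, so $\|\rho\psi-G\|_N\le C\sigma^Ne^{-c\sigma^2}$. By Lemma \ref{lem:test}, $\|\rho\psi-k*\phi\|_N\le C\sigma^{-d-1}$. Apply \eqref{eq:linear} with $q=d+3$ to this difference, and Lemma \ref{lem:sieve} to $k*\phi$, noting that $\sum_Pk*\phi=\rho\int\phi$. Keeping only the term $\phi(0)\eta(0)$ of the resulting sum, we obtain for every $z\in S$
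\[
\delta_S(z)\le\Delta_d-c\sigma^{-d}\eta(z)+C\sigma^{-d-1}T\eta(z).
\]
For $\sigma\ge1$ we have $\theta_S\le C$, so $\kappa(z,w)\ge cG(z-w)\ge c\sigma^{-d}$ when $z\sim w$. Proposition \ref{prop:local} and Lemma \ref{lem:sum} now give
\[
\delta(X,Z)\le\Delta_d-\big(c\sigma^{-d}-C\sigma^{-d-1}\big)(\bar\eta+\cE),
\]
which is at most $\Delta_d$ for large $\sigma$.
\end{proof}

\section{Sharpness of Bounds}
\begin{prop}\label{prop:sharp}
Let $d\in\{1,2,3,4,8,24\}$ and $\sigma>0$. If $Z_R$ is uniform on $S=\Lambda_d\cap B(0,R)$, then $\delta(X,Z_R)\to\Delta_d(\sigma)$ as $R\to\infty$.
\end{prop}

\begin{proof}
The deficit $\delta(X,Z_R)$ is the average of $\delta_S(z)$ over $S$. By \eqref{eq:delete}, $0\le\delta_S(z)\le\Delta_d$, and $\delta_S(z)\to\Delta_d$ uniformly for $|z|\le R-\sqrt R$. The proportion of such points tends to one.
\end{proof}

With Theorems \ref{thm:line}, \ref{thm:weak} and \ref{thm:strong}, this proves \eqref{eq:main} in the three cases listed there. Lemma \ref{lem:pairs} gives
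\[
\Delta_d(\sigma)\sim\tau\sqrt{2\pi}\,\sigma e^{-1/8\sigma^2}\qquad(\sigma\to0),
\]
so the constant $2\sqrt{2\pi}$ in Theorem \ref{thm:line} cannot be lowered, even for integer valued $Z$. That theorem replaces the factor $1/(2\sigma)+7$ in \eqref{eq:old} by $4\pi\sigma$.

In dimension three it is necessary to leave the class of lattices. If the packing $S$ is a lattice, then $\chi\equiv1$ by central symmetry. For $\sigma\le\sigma_0$, \eqref{eq:stable} then gives $\delta(X,Z)\le\Delta_3(\sigma)-\gamma/4$ for every distribution on $S$. This includes the face-centered cubic lattice, although it has the same density and kissing number as $\Lambda_3$.

\section{Conclusion}
For separated $Z$ of finite entropy, we have proved the reverse inequality
\[
h(X+Z)\ge H(Z)+h(X)-\Delta_d(\sigma)
\]
with the optimal constant in three settings: on the line at every noise level, in dimensions $2,3,4,8,24$ for sufficiently weak noise, and in dimensions $2,8,24$ for sufficiently strong noise. In these settings no placement of the values of $Z$, and no choice of their probabilities, loses more information than a large uniformly weighted piece of $\Lambda_d$ does in the limit.

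\section{Future Work}
For $d=2,8,24$ the range $\sigma_0<\sigma<\sigma_1$ remains open. We conjecture that \eqref{eq:main} holds there as well. Explicit values of $\sigma_0$ and $\sigma_1$ would require quantitative versions of the compactness arguments, in particular Lemma \ref{lem:chart} and \eqref{eq:coercive}. Strong noise in dimensions three and four is not treated here; our method would need an analogue of Lemma \ref{lem:sieve}, and in dimension three a comparison of Barlow packings for large $\sigma$.

\end{document}
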